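# NON-NEGATIVITY IS AS STABLE AS $O(k)$-SPARSITY FOR GAUSSIAN AND BAND-LIMITED WINDOWS ON A BOUNDED DOMAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much a sparsity constraint can add to non-negativity when $k$ point sources are recovered from measurements with noise of norm at most $\delta$. For Gaussian windows of width $\sigma$, with sources and samples anywhere in $[0,1]$, we prove that every non-negative measure fitting the data to within $\delta$ is an average of $(2k+1)$-sparse non-negative measures fitting it to within $8\lceil1/\sigma\rceil^{1/2}\delta$. The number $2k+1$ is optimal.

On a cube of any dimension $d$ we obtain tolerance $(1+\epsilon)\delta$ with $\binom{3d}{d}k+N$ atoms. This holds for Gaussian windows on a regular pixel grid, for full images of band-limited windows with a convex pass band, and for low-pass Fourier data. Here $N$ depends on the window, the cube and $\epsilon$, but not on the sources, the noise level or the number of samples. In these settings, non-negative feasibility is therefore locally minimax against $O(k)$-sparse alternatives, up to a factor $2+2\epsilon$, at every source configuration and noise level. We also show that $(2^d-o(1))k$ atoms can be necessary, and that no such decomposition exists for the full image of the window $(1-|t|)^\gamma$, $\gamma>1$.

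***Index Terms***— Super-resolution, non-negative measures, feasibility programs, instance optimality, Chebyshev systems.

## 1. PROBLEM SETUP

Suppose that finitely many positive point sources are seen through a blurring device, with noise. One can search for a sparse non-negative measure that explains the data, which is a non-convex problem. One can also accept any non-negative measure that explains the data, which is a convex one. Eftekhari, Tanner, Thompson, Toader and Tyagi [1, 2] argued that non-negativity is the constraint that matters. For exact samples from a Chebyshev system they showed that it loses nothing, and for noisy samples they bounded the error. This paper compares the two solution sets directly in the presence of noise.

Let $I\subset\mathbb R^d$ be a compact cube and let

$$x=\sum_{i=1}^k a_i\delta_{t_i},\qquad a_i>0,\qquad T=\{t_i\}_{i=1}^k\subset I,\qquad k\ge1. \tag{1}$$

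The device is a continuous map $\Phi$ from $I$ to a real Hilbert space $H$. For $m$ windows, $H=\mathbb R^m$ and $\Phi(t)=(\phi_j(t))_{j=1}^m$. Writing $\Phi z=\int_I\Phi(t)\,z(\mathrm dt)$, the data are

$$y=\Phi x+\eta,\qquad \|\eta\|\le\delta, \tag{2}$$

and the feasibility program of [1] is

$$\text{find a finite Borel measure } z\ge0 \text{ on } I \text{ with } \|y-\Phi z\|\le\delta. \tag{3}$$

Let $Z(y,\delta)$ be its solution set, and let $Z_n(y,\delta)$ consist of the solutions with at most $n$ atoms and no other mass. For the windows of Theorems 2, 6 and 8 we prove

$$\overline{\operatorname{conv}}\,Z_n(y,\delta)\ \subseteq\ Z(y,\delta)\ \subseteq\ \overline{\operatorname{conv}}\,Z_n(y,\lambda\delta), \tag{4}$$

with weak-* closures. The number $n$ grows linearly in $k$. The factor $\lambda$ is independent of $k$, of $\delta$, and of the locations and amplitudes of the sources.

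### 1.1. Comparison with other techniques

That positivity permits super-resolution goes back at least to Donoho, Johnstone, Hoch and Stern [3]. Exact recovery without separation was proved through Chebyshev systems in [4, 5]. The noisy bounds of [1, 2] were extended to product windows in higher dimensions in [6, 7]. For Gaussian windows, the bounds in [1] require separated sources with samples close to each one, and their constant is exponential in $k$.

Sharp or nearly sharp rates are known for particular classes of signals. Morgenshtern and Candès [8] and Morgenshtern [9] treat Rayleigh-regular supports. Denoyelle, Duval and Peyré [10] treat a shrinking cluster under a non-degeneracy condition. Minimax rates and resolution limits for clustered sources are given in [11, 12, 13]. In finite dimensions, Slawski and Hein [14] compare non-negative least squares with the lasso under conditions on the design. These results describe a class of signals or a small-noise regime, with constants depending on cluster sizes or on the design. Inclusion (4) concerns each individual signal at every noise level, and it does not refer to an error metric.

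Carathéodory's argument gives (4) with $n=m$. For analytic windows, Taylor approximation gives it with $n$ growing like a power of $\log(1/\delta)$. The work lies in removing both dependences, uniformly over all configurations. In one dimension we use determinants of Chebyshev systems [15], as do Schiebinger, Robeva and Recht [5] and Duval [16]. In higher dimensions we adapt two ideas from complex analysis. One is the passage from zeros of high order to simple zeros, due to Bombieri [17] and Skoda [18]. The other is Demailly's use of Bergman kernels to approximate plurisubharmonic functions [19].

## 2. TIGHTNESS FOR GAUSSIAN WINDOW

Call $z$ an *average* of a set $\mathcal S$ of measures if there is a probability measure $\pi$ on $\mathcal S$ with $z(B)=\int z'(B)\,\pi(\mathrm dz')$ for all Borel sets $B$.

**Definition 1. (Tightness)** Let $\lambda\ge1$. Program (3) is *$(n,\lambda)$-tight at $x$* if, for all $\delta\ge0$ and all $y$ satisfying (2), every $z\in Z(y,\delta)$ is an average of $Z_n(y,\lambda\delta)$.

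Tightness implies (4). We begin with the setting of [1], where $I=[0,1]$, the sample locations $s_1<\dots<s_m$ lie in $I$, and

$$\phi_j(t)=e^{-(t-s_j)^2/\sigma^2},\qquad N_\sigma=\lceil1/\sigma\rceil . \tag{5}$$

**Theorem 2. (Tightness of Program (3) for Gaussian $\phi(t)$)** *For the windows* (5)*, with any sample locations in $I$, Program* (3) *is*

$$\big(2k+1,\ 8\sqrt{N_\sigma}\big)\text{-tight}$$

*at every $x$ as in* (1)*. For each $\epsilon\in(0,1]$ it is also $\big(2k+9N_\sigma^{3/2}/\epsilon,\ 1+\epsilon\big)$-tight.*

The theorem needs no separation, no samples near the sources and no distance from the boundary. Without such conditions the error can be large, but then it is also large for some sparse explanation of the data.

To make this precise, let $\mathcal F$ be any family of bounded Borel functions and set $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,\mathrm d\nu|$. Examples are the local averages of [1], the bounded-Lipschitz distance, and the error after smoothing with a sharper window. Let $E(x,\delta)$ be the supremum of $\|z-x\|_{\mathcal F}$ over all $y$ satisfying (2) and all $z\in Z(y,\delta)$. We compare it with a local minimax error of the kind used by Cai and Low [20]:

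$$R_n(x,\delta)=\sup_{x'}\ \inf_{\mathcal A}\ \max_{x''\in\{x,x'\}}\ \sup_{\|\eta\|\le\delta}\|\mathcal A(\Phi x''+\eta)-x''\|_{\mathcal F}.$$

Here $x'$ ranges over $n$-sparse non-negative measures and $\mathcal A$ over all maps from data to measures. Thus $\mathcal A$ is told that the signal is one of two given sparse measures.

**Corollary 3. (Instance optimality)** *For any device, if Program* (3) *is $(n,\lambda)$-tight at $x$, then for every $\delta$ and $\mathcal F$,*

$$2R_{n+k}(x,\delta)\le E(x,\delta)\le2\lambda R_{n+k}(x,\delta).$$

The proof of Theorem 2 also determines the best constant in the bound of [1] on the mass away from the sources, up to a factor depending only on $\sigma$.

**Corollary 4. (Mass away from the sources)** *In the setting of Theorem 2, let $m\ge2k+1$ and $T\subset\operatorname{int}(I)$. Let $D(t)$ be the distance from $\Phi(t)$ to $\operatorname{span}\{\Phi(t_i),\Phi'(t_i)\}_{i=1}^k$. For a non-empty closed set $B\subset I\setminus T$, let $F$ be the least constant such that $z(B)\le F\delta$ for all $\delta$, all data* (2) *and all solutions $z$ of Program* (3)*. Then*

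$$\frac{2}{\min_B D}\le F\le\frac{2\sqrt{eN_\sigma}}{\min_B D}.$$

A version of Theorem 2 holds for windows that are merely continuous, with a factor depending on $m$.

**Definition 5. (Chebyshev system [15])** A family of $n$ continuous real functions on an interval is a *Chebyshev system* if its matrix of values at any $n$ distinct points is invertible.

**Theorem 6. (Tightness of Program (3) for Chebyshev windows)** *Let $I=[0,1]$ and $m\ge2k+1$. Suppose that every $2k+1$ of the windows $\phi_1,\dots,\phi_m$ form a Chebyshev system. Then Program* (3) *is $(2k+1,\ 5\sqrt m)$-tight at every $x$ as in* (1)*.*

## 3. TIGHTNESS IN HIGHER DIMENSIONS

Chebyshev systems of two or more functions do not exist on a cube of dimension $d\ge2$. Nevertheless, (4) holds in the following models. Throughout, $K\subset\mathbb R^d$ is a convex body symmetric about the origin, and $I=[0,L]^d$ with $L$ a positive integer.

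**Conditions 7. (Imaging models)** The device is one of the following.

1. *Gaussian pixels.* Here $L=1$ and $\phi_j(t)=e^{-|t-s_j|^2/\sigma^2}$, where $s_j$ runs over the grid $\{0,1/p,\dots,1\}^d$ for an integer $p\ge1$.
2. *Band-limited image.* Here $H=L^2(\mathbb R^d)$ and $\Phi(t)=\phi(\cdot-t)$ with $\phi$ real. The transform $\hat\phi$ is bounded and vanishes outside $K$, and $|\hat\phi|$ is bounded away from zero on each compact subset of $\operatorname{int}(K)$.
3. *Low-pass Fourier data.* For some period $P\ge L$, $\Phi(t)=(e^{-i\xi\cdot t})_\xi$ with $\xi\in K\cap\frac{2\pi}{P}\mathbb Z^d$. The space $H$ consists of the conjugate-symmetric vectors, with the Euclidean norm.

Model 2 includes the sinc, Fejér and Airy windows. In Models 2 and 3, $L^d$ is proportional to the number of resolution cells in the field of view.

**Theorem 8. (Tightness of Program (3) in dimension $d$)** *Under Conditions 7, for every $x$ as in* (1) *and every $\epsilon\in(0,1]$, Program* (3) *is*

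$$\Big(\tbinom{3d}{d}k+CL^d\log^d\tfrac{2L}{\epsilon},\ \ 1+\epsilon\Big)\text{-tight}
\quad\text{and}\quad
\Big(\tbinom{3d}{d}k+C,\ \ CL^{d/2}\Big)\text{-tight}$$

*at $x$. The constant $C$ depends only on $(d,\sigma)$ in Model 1, on $\phi$ in Model 2, and on $K$ in Model 3.*

For images, $\binom{3d}{d}=15$. Combined with Corollary 3, the theorem places every solution of Program (3) within a factor $2+2\epsilon$ of the local minimax error against $O(k)$-sparse alternatives. This holds however the sources cluster or align.

## 4. LIMITS FOR GAUSSIAN AND POLYNOMIAL WINDOW FUNCTIONS

Our first lower bound shows that $2k+1$ is optimal in Theorem 2, and that the number of atoms per source must grow exponentially with $d$.

**Proposition 9. (Number of atoms)** *For an integer $b\ge0$, let $k=\binom{b+d}{d}$ and $n=\binom{2b+1+d}{d}$. Consider the windows* (5) *with $m\ge2b+3$, or Model 1 with $p\ge2b+2$, or Model 2. For every $\lambda$ there is a $k$-sparse $x$ at which Program* (3) *is not $(n,\lambda)$-tight.*

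For $d=1$ we have $n=2k$, and in general $n/k\to2^d$ as $b\to\infty$. For $d\ge2$ we do not determine the best constant between $2^d$ and $\binom{3d}{d}$. Nor do our results say that knowing the exact value of $k$ is useless, since (4) can fail for $n=k$.

Next, the factors $\sqrt{N_\sigma}$ and $\sqrt m$ have the right order for fixed $k$.

**Proposition 10. (Tolerance)** *For the windows* (5)*, let the $m$ samples be $\{0,2\sigma,4\sigma,\dots\}\cap I$, and let $T$ consist of $k<m$ of them. If Program* (3) *is $(n,\lambda)$-tight at $x$, then $\lambda\ge0.9\sqrt{(m-k)/n}$.*

Finally, some hypothesis on the window is needed. The non-differentiable window studied in Section 3 of [1] is a counterexample when its whole image is observed.

**Proposition 11. (Polynomial window)** *Let $I=[0,1]$, $H=L^2(I)$ and $\Phi(t)=(1-|\cdot-t|)^\gamma$ with $\gamma>1$. At $x=\delta_{1/2}$, Program* (3) *is not $(n,\lambda)$-tight for any finite $n$ and $\lambda$.*

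## 5. PROOFS

### 5.1. A criterion for tightness

For a subspace $V\subseteq H$, write $D_V(t)=\operatorname{dist}(\Phi(t),V)$.

In Theorems 2, 6 and 8, no non-zero $z\ge0$ has $\Phi z=0$. For Gaussians this is clear. A Chebyshev system has a strictly positive function in its span [15]. In Models 2 and 3, $\Phi z$ determines the mass $\hat z(0)$. By compactness, $\|\Phi z\|$ is then bounded below on probability measures. Hence each $Z(y,\delta)$ is weak-* compact and metrizable.

**Lemma 12.** *In these settings, suppose that $V$ is finite-dimensional and*

$$\int_I D_V\,\mathrm dz\le M\,\|\Phi(z-x)\|\qquad\text{for all }z\ge0. \tag{6}$$

*Then Program* (3) *is $(\dim V+1,\ 1+4M)$-tight at $x$.*

*Proof.* Let $z\in Z(y,\delta)$, so that $\|\Phi(z-x)\|\le2\delta$. Let $\Pi$ be the orthogonal projection onto $V$, and put

$$\mathcal C=\Big\{z'\ge0:\ \Pi\Phi z'=\Pi\Phi z,\ \ \int D_V\,\mathrm dz'=\int D_V\,\mathrm dz\Big\}.$$

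For $z'\in\mathcal C$ the vector $\Phi(z'-z)$ is orthogonal to $V$. Therefore

$$\|\Phi(z'-z)\|\le\int D_V\,\mathrm d(z'+z)\le4M\delta .$$

So $\mathcal C$ is a compact convex subset of $Z(y,(1+4M)\delta)$.

If $z'\in\mathcal C$ charges $\dim V+2$ disjoint sets, some non-trivial step function $f$ on those sets makes $fz'$ annihilate all $\dim V+1$ constraints. Then $(1\pm cf)z'\in\mathcal C$ for small $c$, so $z'$ is not extreme. Every extreme point of $\mathcal C$ is thus supported on at most $\dim V+1$ points.

By Choquet's theorem [21], each point of a metrizable compact convex set is the barycentre of a probability measure on its extreme points. We apply this to $z\in\mathcal C$. The barycentre identity extends from continuous to bounded Borel functions by the monotone class theorem. ∎

### 5.2. Proof of Theorem 6

Let $W$ be an $m\times2k$ matrix of full column rank, and let $\Pi^\perp$ project orthogonally to its columns. The Schur complement and Cauchy–Binet formulas give

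$$\det(W^{\mathsf T}W)\,\langle\Pi^\perp u,\Pi^\perp v\rangle=\sum_{|J|=2k+1}\det[W,u]_J\,\det[W,v]_J, \tag{7}$$

where $J$ selects rows.

For small $h>0$ choose $t_i^h=t_i\pm h\in I$, and let $W_h$ have columns $\Phi(t_1),\Phi(t_1^h),\dots,\Phi(t_k),\Phi(t_k^h)$. A Chebyshev determinant has constant sign on increasing sequences, and moving a column past a pair is an even permutation. Hence, for each $J$, the minor $\det[W_h,\Phi(t)]_J$ is non-zero and of one sign for all $t$ outside the closed intervals joining $t_i$ to $t_i^h$. By (7), the projections of any two such vectors $\Phi(t)$ have positive inner product.

Let $V$ be a subsequential limit of the column spaces as $h\to0$. It has dimension $2k$ and contains every $\Phi(t_i)$. The component $\rho(t)$ of $\Phi(t)$ orthogonal to $V$ satisfies

$$\langle\rho(t),\rho(t')\rangle\ge0\qquad(t,t'\in I). \tag{8}$$

Given $z\ge0$, Carathéodory's theorem provides a non-negative measure $\sum_l c_l\delta_{u_l}$, with at most $m-2k+1$ atoms, that has the same integrals of $\rho$ and of $D_V=\|\rho\|$. By (8),

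$$\|\Phi(z-x)\|^2\ge\Big\|\sum_lc_l\rho(u_l)\Big\|^2\ge\sum_lc_l^2D_V(u_l)^2\ge\frac{\big(\int D_V\,\mathrm dz\big)^2}{m-2k+1}.$$

Lemma 12 applies with $M=\sqrt m$. ∎

### 5.3. Proof of Theorem 2

If $m\le2k$, apply Lemma 12 with $V=\mathbb R^m$ and $M=0$. Otherwise let $W$ have columns $\Phi(t_1),\Phi'(t_1),\dots,\Phi(t_k),\Phi'(t_k)$. Let $V$ be their span, let $\rho(t)$ be the component of $\Phi(t)$ orthogonal to $V$, and let $D=\|\rho\|$.

*Step 1: the minors are Laplace transforms.* Write $\phi_j(t)=e^{-t^2/\sigma^2}e^{-s_j^2/\sigma^2}e^{\xi_jt}$, where $\xi_j=2s_j/\sigma^2\in[0,2/\sigma^2]$. The Harish-Chandra–Itzykson–Zuber formula [22] states that

$$\det[e^{\xi_i\tau_j}]_{i,j=1}^n=c_n\prod_{i<j}(\xi_j-\xi_i)(\tau_j-\tau_i)\int_{U(n)}\exp\Big(\sum_{i,j}\xi_i|U_{ij}|^2\tau_j\Big)\mathrm dU,$$

with $c_n>0$ and $\mathrm dU$ Haar measure on the unitary group.

Apply it to the rows in $J$, with $n=2k+1$ and $\tau=(t_1,t_1+h,\dots,t_k,t_k+h,t)$. Divide by $h^k$ and let $h\to0$. The coefficient of $t$ in the exponent is a convex combination of the $\xi_j$. Consequently $W$ has full rank and

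$$\frac{\det[W,\Phi(t)]_J}{\det(W^{\mathsf T}W)^{1/2}}=e^{-t^2/\sigma^2}\prod_{i=1}^k(t-t_i)^2\cdot\ell_J(t),\qquad\ell_J(t)=\int e^{\xi t}\mu_J(\mathrm d\xi),$$

where $\mu_J$ is a non-zero positive measure on $[0,2/\sigma^2]$.

By (7), the normalized minors define a linear isometry on $V^\perp$. It sends $\rho(t)$ to a non-negative multiple of the positive vector $\ell(t)=(\ell_J(t))_J$. In particular (8) holds. Let $v(t)\in V^\perp$ be the unit vector sent to $\ell(t)/\|\ell(t)\|$, which exists on $T$ as well, by continuity. Then $\rho(t)=D(t)v(t)$.

*Step 2: the direction $v(t)$ turns slowly.* Each $\ell_J$ is log-convex, with logarithmic derivative in $[0,2/\sigma^2]$. Hence $\Lambda=\log\|\ell\|$ is convex. Also, $\Lambda'(a)$ is the mean of $\ell_J'(a)/\ell_J(a)$ with weights $\ell_J(a)^2/\|\ell(a)\|^2$, so it lies in $[0,2/\sigma^2]$. Log-convexity and Jensen's inequality give

$$\langle\ell(t),\ell(a)\rangle\ge\sum_J\ell_J(a)^2e^{(t-a)\ell_J'(a)/\ell_J(a)}\ge\|\ell(a)\|^2e^{(t-a)\Lambda'(a)}.$$

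Since $\Lambda(t)-\Lambda(a)\le(t-a)\Lambda'(t)$, it follows that

$$\langle v(t),v(a)\rangle\ge\exp\big(-(t-a)(\Lambda'(t)-\Lambda'(a))\big).$$

The continuous increasing function $t+\sigma^2\Lambda'(t)/2$ rises by at most $2$ on $I$. For any $N$ we can therefore split $I$ into intervals $I_1,\dots,I_N$, with points $u_l\in I_l$, such that

$$|t-u_l|+\tfrac{\sigma^2}{2}|\Lambda'(t)-\Lambda'(u_l)|\le1/N\qquad(t\in I_l).$$

The product of the two terms on the left is at most $1/(4N^2)$. Thus

$$\langle v(t),v(u_l)\rangle\ge e^{-1/(2\sigma^2N^2)}\qquad(t\in I_l). \tag{9}$$

*Step 3: verification of* (6)*.* Take $N=N_\sigma$. Using (8), then (9), then Cauchy–Schwarz,

$$\|\Phi(z-x)\|^2\ge\sum_l\Big\|\int_{I_l}\rho\,\mathrm dz\Big\|^2\ge\frac1e\sum_l\Big(\int_{I_l}D\,\mathrm dz\Big)^2\ge\frac{\big(\int D\,\mathrm dz\big)^2}{eN_\sigma}. \tag{10}$$

So (6) holds with $M=\sqrt{eN_\sigma}$, and $1+4M\le8\sqrt{N_\sigma}$. This proves the first claim.

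For the second, take $N=\lceil7N_\sigma^{3/2}/\epsilon\rceil$ in (9) and let $V'=V+\operatorname{span}\{v(u_l)\}_{l=1}^N$. Then

$$D_{V'}\le\big(1-e^{-1/(\sigma N)^2}\big)^{1/2}D\le D/(\sigma N).$$

By (10), $V'$ satisfies (6) with $M=\sqrt{eN_\sigma}/(\sigma N)\le\epsilon/4$. Moreover $\dim V'+1\le2k+9N_\sigma^{3/2}/\epsilon$. ∎

### 5.4. Proofs of Corollaries 3 and 4

*Corollary 3.* If $\|\Phi(x'-x)\|>2\delta$, the data distinguish $x$ from $x'$. Otherwise the data $\Phi(x+x')/2$ can come from either, and the best possible error is $\|x'-x\|_{\mathcal F}/2$. Hence

$$2R_n(x,\delta)=\sup_{x'\in Z_n(\Phi x,2\delta)}\|x'-x\|_{\mathcal F},\qquad E(x,\delta)=\sup_{z\in Z(\Phi x,2\delta)}\|z-x\|_{\mathcal F}.$$

This gives the first inequality.

Now let $z\in Z(\Phi x,2\delta)$ and $f\in\mathcal F$. By tightness, some $z'\in Z_n(\Phi x,2\lambda\delta)$ has $|\int f\,\mathrm d(z'-x)|\ge|\int f\,\mathrm d(z-x)|$. The measure $x'=x+(z'-x)/\lambda$ lies in $Z_{n+k}(\Phi x,2\delta)$, which gives the second inequality. ∎

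*Corollary 4.* By Step 1, $D>0$ off $T$. The upper bound follows from (10) and $\|\Phi(z-x)\|\le2\delta$.

For the lower bound, let $t$ minimize $D$ on $B$, and write $\Phi(t)-\rho(t)=\sum_i\big(\alpha_i\Phi(t_i)+\beta_i\Phi'(t_i)\big)$. For small $h>0$, the measure

$$z=h\delta_t+\sum_i(a_i-h\alpha_i)\,\delta_{t_i-h\beta_i/a_i}$$

is non-negative and satisfies $\Phi(z-x)=h\rho(t)+O(h^2)$. Take $y=\Phi(x+z)/2$ and $2\delta=\|\Phi(z-x)\|$, and let $h\to0$. ∎

### 5.5. Proof of Theorem 8

We construct a dual polynomial that vanishes on $T$ and dominates a fractional power of $D_V$. It will be a sum of squares of functions of half the bandwidth. Constants $C$ have the dependence stated in the theorem and may change from line to line.

*Step 1: a common form.* Put $\theta=2d/(2d+1)$ and $\theta'=(1+\theta)/2$. Condition (6) is unchanged when the data norm is multiplied by a constant. Up to such a constant and an isometry, each model has the form

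$$\Phi(t)=w(t)\Psi(\iota t),\qquad\Psi(u)=\big(A(\xi)e^{-i\xi\cdot u}\big)_\xi\in L^2(\mu),\qquad u\in\mathbb C^d. \tag{11}$$

The ingredients are as follows.

- The number $\iota$ is $1$ or $i$, and $1/C\le w\le C$ on $I$.
- The measure $\mu$ is Lebesgue measure on $K$, or, in the *periodic case*, $(2\pi/P)^d$ times counting measure on $K\cap\frac{2\pi}{P}\mathbb Z^d$.
- We have $|A|\le C$ on $K$ and $|A|\ge1/C$ on $\theta'K$, $\mu$-almost everywhere.

In Models 2 and 3, take $\iota=w=1$, with $A=\hat\phi$ and $A=1$ respectively.

In Model 1, let $c$ be a grid point nearest the centre of $I$, and let $\xi_j=2(s_j-c)/\sigma^2$. Then

$$\phi_j(t)=e^{-|t-c|^2/\sigma^2}\cdot e^{-|s_j-c|^2/\sigma^2-\xi_j\cdot c}\cdot e^{\xi_j\cdot t}.$$

The first two factors are $w(t)$ and $A(\xi_j)$, and we take $\iota=i$ and $P=\pi p\sigma^2$. Let $K$ be the cube of half-side $1/(\sigma^2\sqrt{\theta'})$. For $p\ge C$, the $\xi_j$ lie in $K$ and include all lattice points of $\theta'K$. Set $A=0$ at the remaining lattice points.

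If $P$ is bounded by a constant, then so is $\dim H$, and Lemma 12 with $V=H$ proves the theorem. We therefore assume that $P$ is large.

Let $G=\mathbb R^d/P\mathbb Z^d$ in the periodic case and $G=\mathbb R^d$ otherwise. A function $q\in L^2(G)$ with spectrum in $\theta'K$ extends to the entire function $q(u)=\int\beta(\xi)e^{-i\xi\cdot u}\mu(\mathrm d\xi)$, where $\|\beta\|_{L^2(\mu)}=(2\pi)^{-d/2}\|q\|_{L^2(G)}$. Pairing the data with $\beta/A$ gives

$$\Big|\int_Iw(t)q(\iota t)\,\nu(\mathrm dt)\Big|\le C\|q\|_{L^2(G)}\|\Phi\nu\| \tag{12}$$

for every finite signed measure $\nu$ on $I$.

*Step 2: the distance function.* Let $V\subseteq H$ be any finite-dimensional subspace containing $\partial^\alpha\Phi(t_i)$ for all $i$ and all $|\alpha|\le2d$. No constant below depends on $V$. Let $\mathcal D(u)$ be the distance from $\Psi(u)$ to the complex span of $V$. Inner products of elements of $H$ are real in the representation (11), so

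$$D_V(t)=w(t)\mathcal D(\iota t).$$

The function $\mathcal D$ is the norm of a holomorphic Hilbert-space-valued map. Hence $\psi=\theta\log\mathcal D$ is plurisubharmonic, unless $\mathcal D\equiv0$, in which case (6) holds with $M=0$. With $h_K(v)=\max_{\xi\in K}\xi\cdot v$,

$$\psi(u)\le\theta h_K(\operatorname{Im}u)+C. \tag{13}$$

Let $\tilde T=\iota T+P\mathbb Z^d$ in the periodic case and $\tilde T=\iota T$ otherwise. At each $\tau\in\tilde T$, the derivatives of $\Psi$ up to order $2d$ lie in the complex span of $V$. Thus $\mathcal D(u)=O(|u-\tau|^{2d+1})$ and

$$e^{\psi(u)}=O(|u-\tau|^{2d})\qquad(u\to\tau). \tag{14}$$

The implied constant in (14) may depend on $V$. We use only its qualitative consequence, that $e^{-\psi}$ is not integrable near $\tau$.

*Step 3: an approximate square root.* We use two theorems on plurisubharmonic weights $\varphi$.

- **Ohsawa–Takegoshi** [23], in the form used in [19]. If $\varphi(\zeta)>-\infty$, there is a holomorphic $f_0$ on the unit ball about $\zeta\in\mathbb C^d$ with $|f_0(\zeta)|^2=e^{\varphi(\zeta)}$ and $\int|f_0|^2e^{-\varphi}\le C_d$.
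- **Hörmander** [24, Theorem 4.4.2]. If $\alpha$ is a $\bar\partial$-closed $(0,1)$-form on $\mathbb C^d$ with $\int|\alpha|^2e^{-\varphi}<\infty$, then $\bar\partial f_1=\alpha$ has a solution with $\int|f_1|^2e^{-\varphi}(1+|u-\zeta|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}$.

Fix $\zeta\in\iota I$ with $\mathcal D(\zeta)>0$, and take $f_0$ for the weight $\psi$. Let $\chi$ be a translate of a fixed smooth cutoff, supported in the unit ball about $\zeta$ and equal to $1$ on the ball of radius $1/2$. Solve $\bar\partial f_1=f_0\bar\partial\chi$ with the weight $\psi+2d\log|u-\zeta|$. The right side of Hörmander's estimate is at most $C$.

Near $\zeta$, the function $f_1$ is holomorphic, $\psi$ is bounded above, and $|u-\zeta|^{-2d}$ is not integrable. Hence $f_1(\zeta)=0$. The entire function $f=\chi f_0-f_1$ therefore satisfies

$$|f(\zeta)|^2=\mathcal D(\zeta)^\theta,\qquad\int_{\mathbb C^d}\frac{|f|^2e^{-\psi}}{(1+|u-\zeta|^2)^{d+2}}\le C.$$

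By (14), $f$ vanishes on $\tilde T$. By (13) and the mean value inequality on unit balls,

$$|f(u)|\le C(1+|u-\zeta|)^{d+2}e^{\theta h_K(\operatorname{Im}u)/2}.$$

*Step 4: localization.* Put

$$g(u)=\prod_{j=1}^d\Big(\frac{\sin\kappa u_j}{\kappa u_j}\Big)^{4d+5},\qquad\kappa\in[\kappa_0/2,\kappa_0].$$

Here $\kappa_0>0$ is a constant so small that $(4d+5)\kappa_0\|v\|_1\le(\theta'-\theta)h_K(v)/2$ for all $v\in\mathbb R^d$. In the periodic case, since $P$ is large, we can choose $\kappa\in\frac\pi P\mathbb Z$. Then $g$ vanishes on $P\mathbb Z^d\setminus\{0\}$. As $|\operatorname{Im}\zeta|\le\sqrt d$,

$$|f(u)g(u-\zeta)|\le C(1+|u-\zeta|)^{-3d-3}e^{\theta'h_K(\operatorname{Im}u)/2}. \tag{15}$$

By the Paley–Wiener theorem, this product has spectrum in $\theta'K/2$. Let $F_\zeta$ be the product, summed over its translates by $P\mathbb Z^d$ in the periodic case. Then $F_\zeta$ is a function on $G$ with spectrum in $\theta'K/2$. It vanishes on $\iota T$, and $|F_\zeta(\zeta)|^2=\mathcal D(\zeta)^\theta$.

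*Step 5: the sum of squares.* For $a\in\{0,\dots,L-1\}^d$, let $\omega_a(u)=(1+\operatorname{dist}_G(u,a))^{d+1}$. When $\iota=i$, only $a=0$ occurs. Let $\mathcal E_a$ be the Hilbert space of functions on $G$ with spectrum in $\theta'K/2$ whose entire extensions vanish on $\iota T$, with norm $\|F\|_a=\|\omega_aF\|_{L^2(G)}$.

If $\zeta\in\iota(a+[0,1]^d)$, then $|\zeta-a|\le\sqrt d$, and (15) gives $|F_\zeta|\le C\omega_a^{-2}$ on $G$. Hence $F_\zeta\in\mathcal E_a$ and $\|F_\zeta\|_a\le C$.

Each $F\in\mathcal E_a$ equals its convolution with a fixed Schwartz function whose transform is $1$ on $K$. Since $\omega_a(u)\le\omega_a(v)(1+|u-v|)^{d+1}$, Cauchy–Schwarz gives $|F|\le C\|F\|_a\,\omega_a^{-1}$ on $G$.

For an orthonormal basis $(F_j)$ of $\mathcal E_a$, the sum $\sum_j|F_j(u)|^2$ is the squared norm of evaluation at $u$. Therefore

$$\sum_j|F_j|^2\le C\omega_a^{-2}\ \text{ on }G,\qquad\sum_j|F_j|^2\ge\mathcal D^\theta/C\ \text{ on }\iota(a+[0,1]^d). \tag{16}$$

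Define

$$q_a(u)=\sum_jF_j(u)\,\overline{F_j(\iota^2\bar u)} .$$

Each term is entire, with spectrum in $\theta'K$. By (16), the series converges absolutely on $G$ and is dominated by $C\omega_a^{-2}$; for $\iota=i$ this uses that $\omega_0$ is even. It thus converges in $L^2(G)$, and hence at every point of $\mathbb C^d$. For real $t$ we have $q_a(\iota t)=\sum_j|F_j(\iota t)|^2$.

Put $q=\sum_aq_a$. The function $\sum_a\omega_a^{-2}$ is at most $C$ and has integral at most $CL^d$, so $\|q\|_{L^2(G)}\le CL^{d/2}$. Also $q\ge\mathcal D^\theta/C$ on $\iota I$, and $q=0$ on $\iota T$. Applying (12) to $\nu=z-x$ with $z\ge0$ yields

$$\int_Iw(t)\,\mathcal D(\iota t)^\theta\,z(\mathrm dt)\le CL^{d/2}\|\Phi(z-x)\|.$$

So (6) holds with

$$M=CL^{d/2}\sup_{\iota I}\mathcal D^{1-\theta}. \tag{17}$$

*Step 6: choice of $V$.* First let $V$ be spanned by the $\binom{3d}{d}k$ derivatives required in Step 2. Since $\mathcal D\le C$ on $\iota I$, (17) and Lemma 12 prove the second claim.

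For the first claim, add the vectors $\partial^\alpha\Phi(a)$ with $|\alpha|<r$ and $a\in\{0,\dots,L-1\}^d$. There are at most $L^dr^d$ of them. For $t\in a+[0,1]^d$, the holomorphic map $\tau\mapsto\Psi(\iota a+\tau\iota(t-a))$ has norm at most $C$ on $|\tau|\le2$. Its Taylor coefficients of order less than $r$ lie in the complex span of $V$. Cauchy's estimate then gives $\mathcal D(\iota t)\le C2^{-r}$. With $r=\lceil C\log(2L/\epsilon)\rceil$, (17) gives $M\le\epsilon/4$, and Lemma 12 completes the proof. ∎

### 5.6. Proofs of Propositions 9–11

Throughout we take $y=\Phi x$. If a finitely supported $z$ is an average of non-negative measures, then almost all of them are supported in $\operatorname{supp}z$.

*Proposition 9.* Let $T_b=\{\alpha\in\mathbb Z_{\ge0}^d:\alpha_1+\dots+\alpha_d\le b\}$, which has $k$ points. We claim that a polynomial $q\ge0$ on $\mathbb R^d$ of degree at most $2b+1$ that vanishes on $T_b$ is zero.

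Its degree is even, so at most $2b$. We induct on $d$ and $b$, the cases $d=0$ and $b=0$ being clear. The restriction of $q$ to the hyperplane $u_d=0$ vanishes by induction on $d$. Non-negativity then gives $q=u_d^2\tilde q$ with $\tilde q\ge0$. Since $\tilde q$ vanishes on a translate of $T_{b-1}$, it is zero by induction on $b$.

Let $v(u)=(u^\beta)_{|\beta|\le2b+1}\in\mathbb R^n$ and $v_0=\sum_{\alpha\in T_b}v(\alpha)$. By the claim, the convex cone generated by $v(\mathbb R^d)$ has no supporting hyperplane at $v_0$. So $v_0$ is interior to the cone generated by $v(U)$ for some finite set $U$, and this persists under small perturbations of $U$.

The polynomial $\det[v_0,v(u_1),\dots,v(u_{n-1})]$ is not identically zero. We may therefore choose $U$ so that it is non-zero for all distinct $u_1,\dots,u_{n-1}\in U$. Write $v_0=\sum_{u\in U}c_uv(u)$ with $c_u\ge0$.

Let $o$ be the centre of $I$, and let $t_*\in I$ differ from $o$ in the first coordinate only. The vectors $\Phi(t_*)$ and $\partial^\beta\Phi(o)$, $|\beta|\le2b+1$, are linearly independent. Indeed, a relation would equate a multiple of a non-constant exponential in $\xi_1$ with a polynomial of degree at most $2b+1$ in $\xi$. In Model 2 this equality would hold on an open set, so both sides vanish. In the Gaussian cases it would hold at $2b+3$ or more points on each line of samples in the first direction, so both sides vanish by Rolle's theorem.

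For small $\Delta>0$ put

$$x=\sum_{\alpha\in T_b}\delta_{o+\Delta\alpha},\qquad z=\Delta^{2b+2}\delta_{t_*}+\sum_{u\in U}c_u\delta_{o+\Delta u}.$$

Taylor expansion gives $\delta:=\|\Phi(z-x)\|=O(\Delta^{2b+2})$. If $z$ were an average of $Z_n(y,\lambda\delta)$, some member $z'$ would be supported in $\operatorname{supp}z$ and would charge $t_*$. It would have at most $n-1$ other atoms, say with weights $c_l'\ge0$ at $o+\Delta u_l$.

By the choice of $U$, $|\sum_lc_l'v(u_l)-v_0|\ge c(1+\sum_lc_l')$. Taylor expansion and the linear independence above now give

$$\|\Phi(z'-x)\|\ge\big(c'\Delta^{2b+1}-C\Delta^{2b+2}\big)\Big(1+\sum_lc_l'\Big),$$

with positive constants independent of $\Delta$ and $z'$. For small $\Delta$ this exceeds $\lambda\delta$, a contradiction. ∎

*Proposition 10.* On measures supported on the samples, $\Phi$ acts as the symmetric matrix $[e^{-4(i-j)^2}]$. Its off-diagonal row sums are below $0.04$, so its eigenvalues lie in $[0.96,1.04]$.

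Let $z$ be $x$ plus a unit atom at each sample outside $T$, and let $\delta=1.04\sqrt{m-k}$. Then $z\in Z(y,\delta)$. By tightness, some $z'\in Z_n(y,\lambda\delta)$ supported on the samples has mass at least $m-k$ outside $T$. Hence $\lambda\delta\ge0.96(m-k)/\sqrt n$. ∎

*Proposition 11.* Translate $I$ to $[-\frac12,\frac12]$, so that $x=\delta_0$, and let $\phi(u)=(1-|u|)^\gamma$. For $0<|h|\le\frac14$ define

$$g_h(u)=|h|^{-3/2}\big(\phi(u-h)-\phi(u)+h\phi'(u)\big).$$

The function $\phi(u)+\gamma|u|$ is $C^2$ on $[-\frac34,\frac34]$. So, up to a uniform error $O(|h|^{1/2})$, $g_h$ equals $-2\gamma|h|^{-3/2}|u-h|$ between $0$ and $h$, and vanishes elsewhere. As $h\to0$, it follows that $g_h\to0$ weakly, $\|g_h\|\to c_0=2\gamma/\sqrt3$, and $\langle g_h,g_{-h}\rangle\to0$.

Given $J$, choose $h_1\gg\dots\gg h_J>0$ successively small, and let $S=\{\pm h_j\}$. The vectors $g_h$, $h\in S$, are then nearly orthogonal to each other and to $W=\operatorname{span}\{\phi,\phi'\}$. We can thus arrange that, for all real vectors $c=(c_h)_{h\in S}$,

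$$\tfrac{c_0}2\|c\|_2\le\operatorname{dist}\Big(\sum_hc_hg_h,W\Big)\le\Big\|\sum_hc_hg_h\Big\|\le2c_0\|c\|_2 .$$

For small $\tau>0$, the measure $z=x+\tau\sum_{h\in S}|h|^{-3/2}(\delta_h-\delta_0)$ is non-negative. Since $S$ is symmetric, $\Phi(z-x)=\tau\sum_hg_h$. So $z\in Z(y,\delta)$ with $\delta=2c_0\tau\sqrt{2J}$.

If Program (3) is $(n,\lambda)$-tight, some $z'\in Z_n(y,\lambda\delta)$ supported on $S\cup\{0\}$ satisfies $\sum_hc_h\ge2J\tau$, where $c_h=|h|^{3/2}z'(\{h\})$. Now $\Phi(z'-x)\in W+\sum_hc_hg_h$, and at most $n$ of the $c_h$ are non-zero. Hence $\lambda\delta\ge c_0J\tau/\sqrt n$, that is, $\lambda\ge\sqrt{J/(8n)}$. Since $J$ is arbitrary, no finite pair $(n,\lambda)$ is possible. ∎
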